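\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\Cp}{\mathbb{C}^{+}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title[The variance of the affine ensemble]{The variance of the affine
ensemble: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the asymptotic number variance, in large hyperbolic discs, of the
determinantal point process given by the reproducing kernel of the wavelet
space of an admissible Hardy function $\psi$. The proof uses one change of
variables and one dilation, which turns two large discs into nested discs
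tangent to the real axis. The variance formula and the asymptotic constant
stated by Abreu, Balazs and Jak\v{s}i\'c for all $\psi$ are false as printed.
We prove a corrected theorem for every admissible $\psi$, with the right Haar
measure in place of the hyperbolic area. When the modulus of the kernel is
radial, as it is for Bergman kernels and hyperbolic Landau levels, an average
over rotations recovers both of their formulas, with corrected constant
factors. An example shows that this last statement fails without radiality.
\end{abstract}

\maketitle

\section{Introduction}

The points of a determinantal point process (DPP) with Hermitian kernel repel
each other. A standard measure of this effect is the variance of the number of
points in a large disc. For the Landau levels of the Euclidean plane the
variance has the order of the perimeter \cite{Shirai}. For isometry invariant
projection kernels on the hyperbolic plane it has the order of the area
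\cite{Lazag}, and the remaining question is the value of the constant.

Abreu, Balazs and Jak\v{s}i\'c \cite{ABJ} attached a DPP $\X_\psi$ on the upper
half-plane $\Cp$, \emph{the affine ensemble}, to each admissible wavelet $\psi$
of norm one. Let $W_\psi$ be the wavelet transform and $C_\psi$ the
admissibility constant. Write $\mu^+$ or $|\cdot|_h$ for the hyperbolic area,
and $D(w,R)$ for the disc of center $w$ and pseudohyperbolic radius $R$. The
main result of \cite{ABJ}, Theorem 1 in the arXiv text, asserts that
\begin{equation}\label{old1}
\V[\X_\psi(D(i,R))]=\int_{\Cp}|W_\psi\psi(w)|^2\,
|D(i,R)^c\cap D(w,R)|_h\,d\mu^+(w),
\end{equation}
and that, as $R\to1^-$, the product of this variance with $1-R^2$ tends to
\begin{equation}\label{old2}
\frac12\int_{\Cp}|W_\psi\psi(w)|^2
\arccos\Big(1-2\Big|\frac{w-i}{w+i}\Big|^2\Big)\,d\mu^+(w).
\end{equation}

This statement cannot be proved as it stands, for three reasons.
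\begin{enumerate}
\item The reproducing kernel contains the factor $C_\psi^{-1}$, so both
integrals need the factor $C_\psi^{-2}$. Remark~\ref{thin} deals with the
kernel from which this factor has been removed.
\item The number $\frac12$, which comes from the Jacobian of the Cayley
transform, should be $4$.
\item Even with these changes, both formulas fail for some wavelets. The
$ax+b$ group is not unimodular, and the lune $D(i,R)^c\cap D(w,R)$ has to be
measured with the \emph{right} Haar measure.
\end{enumerate}

We prove the corrected variance formula for every admissible $\psi$ of norm
one, together with the limit
\[
(1-R^2)\,\V[\X_\psi(D(i,R))]\longrightarrow
\frac{4\pi}{C_\psi^2}\int_{\Cp}|W_\psi\psi(w)|^2\,(\im w-1)_+\,d\mu^+(w),
\]
where $y_+=\max(y,0)$. If $|W_\psi\psi|$ is radial about $i$, we deduce
\eqref{old1} and \eqref{old2} with only the changes (1) and (2). This case
includes the Bergman and Landau level examples of \cite{ABJ}.

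The closest earlier work is by Demni and Lazag \cite{DL}, who treated the
hyperbolic Landau levels. The reduction of the variance to a lune and the
$\arccos$ constant are due to them, and Lazag \cite[Proposition 3.4]{Lazag}
extended the reduction to all kernels with isometry invariant modulus. The
hard part is the asymptotic area of the lune, which \cite{ABJ} quotes from
\cite{DL}. There it is obtained by writing the area in polar coordinates,
integrating by parts, passing to an incomplete hypergeometric integral, and
evaluating the limits of the resulting terms.

Our proof never computes the area of a lune. The right Haar measure is
homogeneous under dilations, and multiplication by $1-R^2$ turns the two discs,
in the limit, into two horodiscs tangent to the real axis at $0$. One of these
contains the other, so the answer is a difference of two numbers. The $\arccos$
is then the mean of $(\im w-1)_+$ over a circle, up to a factor $\pi$.

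Some of these ingredients have appeared elsewhere. Horoballs enter the
asymptotic variances of hyperbolic Boolean models in \cite{HLS}. The circular
mean just mentioned is the total variation distance between two Cauchy laws,
which is known in closed form \cite{NO}. A related effect of non-unimodularity,
on the eigenvalues of localization operators, is studied in \cite{Schroth}. No
result of these papers is used below.

Section 2 fixes the notation for wavelets and for the hyperbolic plane.
Section 3 contains the theorem and its proof, and Section 4 applies it to the
Bergman and Maass--Landau processes. The Appendix gives the counterexamples to
\eqref{old1} and \eqref{old2}.

\section{Background}

\subsection{The continuous wavelet transform}

We regard $\Cp$ as the $ax+b$ group, with identity $i$ and product
$(x+is)\cdot w=x+sw$. Its left and right Haar measures are
\[
d\mu^+(z)=\frac{dx\,ds}{s^2},\qquad
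d\nu(z)=\frac{dx\,ds}{s}=\im z\,d\mu^+(z),\qquad z=x+is,
\]
and we write $|E|_h=\mu^+(E)$ and $|E|_r=\nu(E)$. The inversion
$z^{-1}=(i-x)/s$ has Jacobian $s^{-3}$, and $z\mapsto w\cdot z$ has Jacobian
$(\im w)^2$. Hence
\begin{equation}\label{haar}
|E|_h=|E^{-1}|_r,\qquad |w\cdot E|_r=\im w\,|E|_r .
\end{equation}

Let $f\mapsto\widehat f$ be the unitary Fourier transform. The Hardy space
$H^2(\Cp)$ is identified with the set of $f\in L^2(\mathbb R)$ such that
$\widehat f$ vanishes on $(-\infty,0)$. The group acts on it unitarily by
$U(x+is)f(y)=s^{-1/2}f((y-x)/s)$. A function $\psi\in H^2(\Cp)$ is
\emph{admissible} if
\[
0<C_\psi:=2\pi\int_0^\infty|\widehat\psi(\xi)|^2\,\frac{d\xi}{\xi}<\infty .
\]
The wavelet transform is $W_\psi f(z)=\langle f,U(z)\psi\rangle$. By
Plancherel's theorem,
\begin{equation}\label{plancherel}
\int_{\mathbb R}|W_\psi f(x+is)|^2\,dx
=2\pi s\int_0^\infty|\widehat f(\xi)|^2\,|\widehat\psi(s\xi)|^2\,d\xi .
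\end{equation}
Integration against $ds/s^2$ gives the classical fact that
$C_\psi^{-1/2}W_\psi$ is an isometry of $H^2(\Cp)$ into $L^2(\mu^+)$. The
orthogonal projection onto its range has the continuous kernel
\[
k_\psi(z,u)=C_\psi^{-1}\langle U(u)\psi,U(z)\psi\rangle
=C_\psi^{-1}\,W_\psi\psi(u^{-1}\cdot z).
\]

From now on $\|\psi\|=1$, and we put $F=C_\psi^{-2}|W_\psi\psi|^2$. This
function is continuous, $F(i)>0$, and $F(w^{-1})=F(w)$ by unitarity. The
isometry and \eqref{haar} therefore give
\begin{equation}\label{mass}
\int_{\Cp}F\,d\mu^+=\int_{\Cp}F(w)\,\im w\,d\mu^+(w)=C_\psi^{-1}.
\end{equation}

\subsection{Hyperbolic geometry}

The pseudohyperbolic distance $\varrho(z,w)=|z-w|/|z-\overline w|$ is invariant
under left multiplication. Its discs are
\begin{equation}\label{disc}
D(w,R)=\{z:\varrho(z,w)<R\}
=\{z:(1-R^2)|z-\overline w|^2<4\im z\,\im w\},
\end{equation}
for $0<R<1$. By invariance, $D(w,R)=w\cdot D(i,R)$ and
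$\varrho(z^{-1},i)=\varrho(i,z)$. In particular $D(i,R)^{-1}=D(i,R)$.

In the polar coordinates defined by $(z-i)/(z+i)=te^{i\theta}$ we have
\begin{equation}\label{polar}
\varrho(z,i)=t,\qquad d\mu^+=\frac{4t\,dt\,d\theta}{(1-t^2)^2},\qquad
\im z=\frac{1-t^2}{1-2t\cos\theta+t^2}.
\end{equation}
The rotation $\kappa_\phi$ adds $\phi$ to $\theta$. It fixes $i$ and preserves
$\varrho$ and $\mu^+$. A function is \emph{radial} if it is invariant under all
rotations. From \eqref{polar} and \eqref{haar},
\begin{equation}\label{area}
|D(i,R)|_r=|D(i,R)|_h=\frac{4\pi R^2}{1-R^2},\qquad
|D(w,R)|_r=\frac{4\pi R^2}{1-R^2}\,\im w .
\end{equation}
We abbreviate
\[
L_R(w)=D(i,R)^c\cap D(w,R),\qquad
\Theta(w)=\arccos\Big(1-2\Big|\frac{w-i}{w+i}\Big|^2\Big).
\]

\section{The affine ensemble}

\subsection{Definition}

By the Macchi--Soshnikov theorem \cite{Soshnikov}, a locally trace class
Hermitian operator is the correlation operator of a DPP if and only if its
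spectrum lies in $[0,1]$. This applies to the projection with kernel $k_\psi$.

\begin{definition}
The \emph{affine ensemble} $\X_\psi$ is the DPP on $\Cp$ with correlation
functions $\det(k_\psi(z_j,z_l))_{j,l}$ relative to $\mu^+$.
\end{definition}

For a relatively compact Borel set $\Omega$, the first two correlation
functions give
\[
\V[\X_\psi(\Omega)]=\int_\Omega k_\psi(z,z)\,d\mu^+(z)
-\int_\Omega\int_\Omega|k_\psi(z,u)|^2\,d\mu^+(z)\,d\mu^+(u).
\]
Since $k_\psi(z,z)=\int_{\Cp}|k_\psi(z,u)|^2d\mu^+(u)$, this is
\begin{equation}\label{var}
\V[\X_\psi(\Omega)]=\int_{\Omega^c}\int_\Omega
F(u^{-1}\cdot z)\,d\mu^+(z)\,d\mu^+(u).
\end{equation}

\subsection{Variance estimates}

\begin{theorem}\label{main}
Let $\psi$ be admissible, with $\|\psi\|=1$.

\textup{(a)} For $0<R<1$,
\begin{equation}\label{exact}
\V[\X_\psi(D(i,R))]=\frac1{C_\psi^2}\int_{\Cp}|W_\psi\psi(w)|^2\,
|L_R(w)|_r\,d\mu^+(w).
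\end{equation}
As $R\to1^-$ we have $\V[\X_\psi(D(i,R))]\sim c_\psi/(1-R^2)$, where
\begin{equation}\label{const}
c_\psi=\frac{4\pi}{C_\psi^2}\int_{\Cp}|W_\psi\psi(w)|^2\,
(\im w-1)_+\,d\mu^+(w)
\end{equation}
and $0<c_\psi<4\pi/C_\psi$.

\textup{(b)} If $|W_\psi\psi|$ is radial, then also
\begin{gather}
\V[\X_\psi(D(i,R))]=\frac1{C_\psi^2}\int_{\Cp}|W_\psi\psi(w)|^2\,
|L_R(w)|_h\,d\mu^+(w),\label{exactrad}\\
c_\psi=\frac4{C_\psi^2}\int_{\Cp}|W_\psi\psi(w)|^2\,\Theta(w)\,d\mu^+(w).
\label{constrad}
\end{gather}
\end{theorem}

\begin{proof}
\emph{Step 1: a change of variables.} Take $\Omega=D=D(i,R)$ in \eqref{var} and
substitute $z=u\cdot w$. By left invariance and Tonelli's theorem,
\[
\V[\X_\psi(D)]=\int_{\Cp}F(w)\,
\big|\{u\in D^c:u\cdot w\in D\}\big|_h\,d\mu^+(w).
\]
Since $D^{-1}=D$ and $\varrho(u\cdot w,i)=\varrho(w,u^{-1})$, the set in braces
is $L_R(w)^{-1}$. Now \eqref{haar} gives \eqref{exact}.

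\emph{Step 2: a dilation.} Put $\varepsilon=1-R^2$ and $b=\im w$, and multiply
the points of $D(w,R)$ by $\varepsilon$. By \eqref{disc},
\[
\varepsilon D(w,R)=\{z:|z-\varepsilon\overline w|^2<4b\im z\}.
\]
As $\varepsilon\to0$, the indicator of this set converges to the indicator of
the disc
\[
H_b=\{z:|z|^2<4b\im z\}
\]
at every point off $\partial H_b$. The measures converge as well, because
\eqref{area} and the substitution $z=re^{i\phi}$ give
\[
|\varepsilon D(w,R)|_r=4\pi R^2b,\qquad
|H_b|_r=\int_0^\pi\int_0^{4b\sin\phi}\frac{dr\,d\phi}{\sin\phi}=4\pi b .
\]
For nonnegative functions, convergence almost everywhere together with
convergence of the integrals to the finite integral of the limit implies
convergence in $L^1$ (Scheff\'e's lemma). So the indicators converge in
$L^1(\nu)$. We apply this to $w$ and to $i$. Since $H_b$ increases with $b$,
\begin{equation}\label{limit}
\begin{split}
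(1-R^2)\,|L_R(w)|_r&=|\varepsilon D(w,R)\setminus\varepsilon D(i,R)|_r\\
&\longrightarrow|H_b\setminus H_1|_r=4\pi(\im w-1)_+ .
\end{split}
\end{equation}
The left side is at most $4\pi\im w$, which is integrable against $F\,d\mu^+$
by \eqref{mass}. Dominated convergence in \eqref{exact} now shows that
$(1-R^2)\V[\X_\psi(D)]\to c_\psi$. We have $c_\psi>0$ because $F>0$ near $i$,
and $c_\psi<4\pi/C_\psi$ by \eqref{mass}. This proves (a).

\emph{Step 3: an average over rotations.} By \eqref{polar},
\[
\im z-1=\frac{2t(\cos\theta-t)}{1-2t\cos\theta+t^2}
=\frac{\partial}{\partial\theta}
\Big(2\arctan\frac{t\sin\theta}{1-t\cos\theta}\Big).
\]
On $[-\pi,\pi]$ this has integral zero. For $t>0$ it is positive exactly when
$|\theta|<\arccos t$, and its integral over that interval is
$4\arcsin t=2\arccos(1-2t^2)$. Thus $\im z$ has mean $1$ on every circle about
$i$, and
\begin{equation}\label{mean1}
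\frac1{2\pi}\int_{-\pi}^{\pi}(\im\kappa_\phi w-1)_+\,d\phi
=\frac{\Theta(w)}{\pi}.
\end{equation}
Since $L_R(\kappa_\phi w)=\kappa_\phi L_R(w)$, we also get
\begin{equation}\label{mean2}
\begin{split}
\frac1{2\pi}\int_{-\pi}^{\pi}|L_R(\kappa_\phi w)|_r\,d\phi
&=\int_{L_R(w)}\frac1{2\pi}\int_{-\pi}^{\pi}\im\kappa_\phi z\,d\phi\,d\mu^+(z)\\
&=|L_R(w)|_h .
\end{split}
\end{equation}
If $F$ is radial, the measure $F\,d\mu^+$ is rotation invariant. The functions
integrated against it in \eqref{exact} and \eqref{const} may then be replaced
by their means \eqref{mean2} and \eqref{mean1}. This proves (b).
\end{proof}

The weight in \eqref{const} does not involve the real part of $w$, so the
constant depends only on $|\widehat\psi|$.

\begin{corollary}\label{fourier}
For every admissible $\psi$ with $\|\psi\|=1$,
\[
c_\psi=\frac{4\pi^2}{C_\psi^2}\int_0^\infty\!\!\int_0^\infty
\Big|\frac1\xi-\frac1\eta\Big|\,
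|\widehat\psi(\xi)|^2\,|\widehat\psi(\eta)|^2\,d\xi\,d\eta .
\]
\end{corollary}

\begin{proof}
Insert \eqref{plancherel} in \eqref{const} and put $\eta=s\xi$. Then
$(s-1)_+\,ds/s$ becomes $(\xi^{-1}-\eta^{-1})_+\,d\eta$. Symmetrize in $\xi$
and $\eta$.
\end{proof}

\begin{remark}\label{thin}
Definition 1 of \cite{ABJ} rescales the kernel to $C_\psi k_\psi$, although the
proof there uses the reproducing property. Relative to $\mu^+$, the rescaled
kernel defines a DPP only when $C_\psi\le1$. In that case the computation
before \eqref{var} shows that its variance on $\Omega$ is
\[
(1-C_\psi)\,|\Omega|_h+C_\psi^2\,\V[\X_\psi(\Omega)].
\]
So Theorem~\ref{main} covers this process too, with asymptotic constant
$4\pi(1-C_\psi)+C_\psi^2c_\psi$. The two definitions agree when $C_\psi=1$.
\end{remark}

\section{The Maass--Landau levels processes}

For $\alpha>0$ and an integer $n\ge0$, let $\psi_n^\alpha$ be the unit vector
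whose Fourier transform is a positive multiple of
$\xi^{\alpha/2}e^{-\xi}L_n^\alpha(2\xi)$, $\xi>0$, where $L_n^\alpha$ is the
Laguerre polynomial. Its admissibility constant is $4\pi/\alpha$, and
\begin{equation}\label{laguerre}
|W_{\psi_n^\alpha}\psi_n^\alpha(w)|^2
=(1-t^2)^{\alpha+1}P_n^{(0,\alpha)}(1-2t^2)^2,\qquad t=\varrho(w,i),
\end{equation}
where $P_n^{(0,\alpha)}$ is the Jacobi polynomial. We quote these two facts
from \cite[Section 5]{ABJ} and use them only in this section. They show that
Theorem~\ref{main}(b) applies to the whole family.

\subsection{Bergman spaces}

The case $n=0$ gives the weighted Bergman kernels, and $\alpha=1$ gives the
process of Peres and Vir\'ag. Its variance is exactly $R^2/(1-R^4)$
\cite[Corollary 3]{PV}, so the constant must be $\frac12$. Indeed,
\eqref{constrad} and \eqref{polar} give
\[
c_{\psi_0^1}=\frac4\pi\int_0^1t\arcsin t\,dt=\frac12 .
\]
Corollary~\ref{fourier}, with $|\widehat\psi(\xi)|^2=4\xi e^{-2\xi}$, gives the
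same value.

\subsection{Hyperbolic Maass--Landau levels}

Let $0\le n<B-\frac12$ and $\alpha=2(B-n)-1$. The ensemble of $\psi_n^\alpha$
is then the process $\X_{B,n}$ of the $n$-th Landau level of the Maass
Laplacian with magnetic field $B$ \cite[Section 4]{ABJ}. Inserting
\eqref{laguerre} in \eqref{constrad}, we recover \cite[Theorem 1]{DL}.

\begin{corollary}
For $0\le n<B-\frac12$ and $\alpha=2(B-n)-1$, the product
$(1-R^2)\,\V[\X_{B,n}(D(i,R))]$ tends, as $R\to1^-$, to
\[
\frac{2\alpha^2}{\pi}\int_0^1(1-t^2)^{\alpha-1}\,
P_n^{(0,\alpha)}(1-2t^2)^2\,\arccos(1-2t^2)\,t\,dt .
\]
\end{corollary}

\section{Appendix}

\subsection{The radial hypothesis cannot be dropped}

The derivation of \eqref{old1} in \cite{ABJ} uses the identity
$\varrho(z\cdot w,i)=\varrho(w^{-1},z)$. For $z=2i$ and $w=1+i$ the squares of
the two sides are $5/13$ and $1/5$. The next proposition shows that the
conclusion fails as well. Denote the integral in \eqref{old1} by $I_\psi(R)$,
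and put
\[
J_\psi=\int_{\Cp}|W_\psi\psi|^2\,\Theta\,d\mu^+ ,
\]
so that $0<J_\psi<\pi C_\psi$ and \eqref{old2} equals $J_\psi/2$.

\begin{proposition}\label{counter}
Let $\psi$ be admissible, with $\|\psi\|=1$.

\textup{(i)} As $R\to1^-$, $(1-R^2)I_\psi(R)\to4J_\psi$.

\textup{(ii)} Let $\psi_a(y)=\psi(y-a)$, with $a$ real. If $|a|$ is large
enough, then \eqref{constrad} fails for $\psi_a$, and \eqref{exactrad} fails
for $\psi_a$ for all $R$ sufficiently close to $1$.
\end{proposition}

\begin{proof}
(i) Average \eqref{limit} over the circle through $w$, on which the majorant
$4\pi\im w$ is bounded. By \eqref{mean1} and \eqref{mean2},
\[
(1-R^2)\,|L_R(w)|_h\longrightarrow4\Theta(w).
\]
The left side is at most $4\pi$, so dominated convergence gives (i).

(ii) Translation does not change $|\widehat\psi|$. Hence $C_{\psi_a}=C_\psi$
and, by Corollary~\ref{fourier}, $c_{\psi_a}=c_\psi$. On the other hand, the
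group law gives
\[
W_{\psi_a}\psi_a(x+is)=W_\psi\psi\big(x+(s-1)a+is\big),
\]
and therefore
\[
J_{\psi_a}=\int_{\Cp}|W_\psi\psi(w)|^2\,
\Theta\big(w-(\im w-1)a\big)\,d\mu^+(w).
\]
When $\im w\ne1$, the last factor tends to $\pi$ as $|a|\to\infty$. By
dominated convergence, $J_{\psi_a}\to\pi C_\psi$. Thus
\[
4C_\psi^{-2}J_{\psi_a}\longrightarrow4\pi/C_\psi>c_\psi=c_{\psi_a},
\]
and \eqref{constrad} fails for large $|a|$. For such $a$, part (i) and
Theorem~\ref{main}(a) show that the two sides of \eqref{exactrad}, multiplied
by $1-R^2$, have different limits.
\end{proof}

By (i), the assertions \eqref{old1} and \eqref{old2} are incompatible for every
$\psi$. The proof of (ii) also shows that $J_{\psi_a}$ varies with $a$ while
$c_{\psi_a}$ does not. Hence no factor depending only on $C_\psi$ can repair
\eqref{old2} for all wavelets.

\subsection{An explicit example}

Take $\widehat\psi(\xi)=\lambda\,\xi^{1/2}e^{-\lambda\xi/2}$ for $\xi>0$, with
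$\lambda=1/(2\pi)$. Then $\|\psi\|=1$ and $C_\psi=1$, so the normalization of
the kernel plays no role. Corollary~\ref{fourier} gives
\[
c_\psi=4\pi^2\lambda^4\int_0^\infty\!\!\int_0^\infty
|\xi-\eta|\,e^{-\lambda(\xi+\eta)}\,d\xi\,d\eta=2\pi ,
\]
whereas \eqref{old2} is less than $\pi/2$. By Proposition~\ref{counter}(ii),
the distant translates of this wavelet also violate \eqref{old1} for $R$ near
$1$.

\end{document}
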